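\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\allowdisplaybreaks

\title{Gap-Dependent Unsupervised Exploration\\ by One Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Braverman and Yang gave an algorithm that explores a finite-horizon Markov decision process for $K$ episodes without rewards and then plans for a reward with sub-optimality gap at least $\rho$. Their main theorem bounds its error by $\widetilde{\mathcal{O}}(H^3SA/(\rho K)+H^4S^2A/K)$, for $S$ states, $A$ actions and horizon $H$. We give a short, self-contained proof of this theorem, for the same algorithm and with the same logarithmic factors. The whole planning analysis is one backward induction on three linear inequalities. It uses no optimism, no surplus decomposition and no clipped value function. The exploration analysis counts the visits that actually occur. The same lemmas show that a simpler bonus, which does not depend on $\rho$, also attains the fast rate.
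\end{abstract}

\section{INTRODUCTION}
In \emph{task-agnostic exploration} \citep{zhang2020task}, an agent gathers trajectories before it is told which reward to maximize. The worst-case cost of an $\epsilon$-optimal policy then grows like $1/\epsilon^2$. \citet{wu2022gap} showed that a rate of $1/\epsilon$ is possible when every sub-optimal action loses at least a known amount $\rho$. Their algorithm drops the leading term of its exploration bonus once that term is below $\rho/(2H)$.

The algorithm is short, but its analysis takes eleven lemmas. It adapts the machinery of \citet{simchowitz2019non} to bound the error by clipped optimistic surpluses under the true dynamics. It then bounds the surpluses by bonuses and carries the result over to the empirical dynamics. We know of no other proof. This paper addresses the following question:
\begin{center}
\emph{Can the planning error be compared directly with the value that the explorer computes?}
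\end{center}

\paragraph{The Case of a Single Decision.}
The error $\Delta$ of a single decision is either zero or at least $\rho$. Any estimate $\Delta\le w+\rho/2$ with $w\ge0$ therefore improves itself to $\Delta\le2w$. Over several steps the error can lie strictly between $0$ and $\rho$. This happens only at a state where the chosen action is optimal, and there the error is an average of the errors at the next step. Backward induction handles exactly this case.

\paragraph{Our Contributions.}
We turn this observation into a complete proof of Theorem~1 of \citet{wu2022gap}. The proof has three lemmas, one each for concentration, planning and exploration. The only concentration result quoted without proof is Hoeffding's inequality. The argument also avoids an unjustified step in the original proof (Section~\ref{sec:comparison}), and it answers that paper's question of whether $\rho$ must be supplied to the algorithm (Section~\ref{sec:discussions}). We do not revisit its lower bound or its result for simulators.

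\paragraph{Notations.}
The symbol $\lesssim$ hides an absolute constant, $u\land v$ is the minimum of $u$ and $v$, and $[n]=\{1,\dots,n\}$. For a kernel $\Pb$ and a function $f$ of the state, $\Pb f(x,a)=\sum_y\Pb(y\mid x,a)f(y)$. Inequalities between functions are pointwise. Finally, $\clip_t[z]=z\cdot\mathbf{1}\{z\ge t\}$.

\section{PROBLEM SETUP}

\paragraph{Finite-Horizon MDP.}
The environment has a set $\Sc$ of $S$ states, $A$ actions, a horizon $H\ge2$, an initial state $x_1$ and an unknown stationary kernel $\Pb$. A reward $r$ consists of numbers $r_h(x,a)\in[0,1]$. The value of a deterministic policy $\pi$ and the optimal value are given by
\[
V^\pi_h(x)=(r_h+\Pb V^\pi_{h+1})(x,\pi_h(x)),\qquad
Q^*_h=r_h+\Pb V^*_{h+1},\qquad
V^*_h(x)=\max_aQ^*_h(x,a),
\]
with $V^\pi_{H+1}=V^*_{H+1}=0$. They satisfy $0\le V^\pi_h\le V^*_h\le H$.

\paragraph{Sub-Optimality Gap.}
Let $\gap_h(x,a)=V^*_h(x)-Q^*_h(x,a)$. We call $\rho>0$ a \emph{gap parameter} for $r$ if
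\begin{equation}\label{eq:gap}
\gap_h(x,a)\in\{0\}\cup[\rho,\infty)\qquad\text{for all }h,x,a.
\end{equation}

\paragraph{Task-Agnostic Exploration.}
The agent plays $K$ episodes and records the $H$ transitions of each. It then receives a reward that is independent of these data and returns a policy. By conditioning on the reward, we may treat it as fixed.

\section{THE ALGORITHM}\label{sec:algorithm}
We recall the algorithm of \citet{wu2022gap}. Fix $\delta\in(0,1)$ and let $\iota=\log(2HS^2AK/\delta)>1$. As functions of a visit count $n$, the two bonuses are
\begin{equation}\label{eq:bonus}
b(n)=\sqrt{\frac{H^2\iota}{2n}},\qquad
c(n)=\clip_{\frac{\rho}{2H}}[4b(n)]+\frac{120(S+H)H^3\iota}{n}+\frac{240H^6S^2\iota^2}{n^2}.
\end{equation}
Let $N^k(x,a)$ count the visits to $(x,a)$ before episode $k$. Let $\Ph^k(\cdot\mid x,a)$ be the empirical law of the states that followed those visits, or the uniform law if there were none. Every bonus equals $+\infty$ at $n=0$. A superscript $k$ on a bonus means evaluation at the current count, as in $b^k(x,a)=b(N^k(x,a))$.

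\paragraph{Exploration.}
In episode $k$, the agent sets $\Vb^k_{H+1}=0$, computes
\begin{equation}\label{eq:explore}
\Qb^k_h=H\land\bigl(c^k+\Ph^k\Vb^k_{h+1}\bigr),\qquad \Vb^k_h(x)=\max_a\Qb^k_h(x,a),
\end{equation}
and follows a policy $\bar\pi^k$ that is greedy for $\Qb^k$. The pairs it visits are denoted by $(x^k_h,a^k_h)$.

\paragraph{Planning.}
Given $r$, for each $k\in[K]$ the agent sets $V^k_{H+1}=0$, computes
\begin{equation}\label{eq:plan}
Q^k_h=H\land\bigl(r_h+b^k+\Ph^kV^k_{h+1}\bigr),\qquad V^k_h(x)=\max_aQ^k_h(x,a),
\end{equation}
and lets $\pi^k$ be greedy for $Q^k$. The output $\pi$ is a uniformly random one of these policies. As in the original paper, its value includes the average over this choice: $V^\pi_1=\frac1K\sum_kV^{\pi^k}_1$.

\section{THEORETIC RESULTS}

\subsection{The Upper Bound}

\begin{theorem}[Theorem 1 of \citealp{wu2022gap}]\label{thm:main}
Run the algorithm of Section~\ref{sec:algorithm} with parameter $\rho$ for $K$ episodes. Let $r$ satisfy \eqref{eq:gap} and be independent of the data. With probability at least $1-\delta$,
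\[
V^*_1(x_1)-V^\pi_1(x_1)\lesssim
\frac{H^3SA}{\rho K}\log\frac{HSAK}{\delta}
+\frac{H^4S^2A}{K}\log(HK)\log\frac{HSAK}{\delta}.
\]
\end{theorem}

\begin{remark}
The proof bounds the error of each $\pi^k$ by $4e\Vb^k_1(x_1)$, and then bounds the average of these numbers. The theorem therefore also holds for the deterministic policy $\pi^k$ whose index minimizes $\Vb^k_1(x_1)$. This index is known before the reward arrives.
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.}
Fix $k$ and rescale the exploration value to $W_h=(1+1/H)^{H-h}\,\Vb^k_h$. Let $\theta_h=(H+1-h)\rho/(8H)$, which accounts for what clipping discards from step $h$ onward. We prove together, by backward induction, that
\[
V^*_h-V^k_h\le W_h+\theta_h,\qquad
V^k_h-V^{\pi^k}_h\le W_h+3\theta_h,\qquad
V^*_h-V^{\pi^k}_h\le4W_h.
\]
The first two come from subtracting Bellman equations. Their sum bounds the error by $2W_h+\rho/2$. This gives the third inequality wherever $\pi^k$ takes a sub-optimal action. Elsewhere the third inequality is inherited from step $h+1$. It remains to sum the exploration values. Their sum is controlled by the bonuses that the explorer collects, and the $m$-th visit to a pair collects at most $c(m-H)$ once $m>H$. Appendix~\ref{app:main} contains the full proof.

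\subsection{Comparison with the Original Proof}\label{sec:comparison}
The table lists the ingredients of the two arguments.

\begin{center}\small
\begin{tabular}{@{}p{0.15\linewidth}p{0.47\linewidth}p{0.30\linewidth}@{}}
\toprule
 & \citet{wu2022gap} & This paper\\
\midrule
Concentration & Hoeffding, Bernstein, empirical Bernstein, and a count bound of \citet{dann2017unifying} & Hoeffding and one Chernoff bound\\[3pt]
Planning & Optimism; a surplus bound through squared value errors; a half-clipped value function; a partition of trajectories; rules for clipping sums & One induction (Lemma~\ref{lem:plan})\\[3pt]
Linking the phases & Two families of policy-dependent bonus values, and three lemmas about them & Rescaling $\Vb^k$\\[3pt]
Exploration & Occupancy measures, sets of well-visited pairs, and four separate sums & One sum over realized visits\\
\bottomrule
\end{tabular}
\end{center}

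The main saving comes from running the recursion under $\Ph^k$. The only data-dependent function to which $\Ph^k-\Pb$ is then applied in the planning analysis is the error $V^*-V^{\pi^k}$ itself. This function is nonnegative, and the induction hypothesis already bounds it. No second-moment estimate is needed.

The induction also handles truncation at $H$ state by state. In the original proof, the lemma that compares the planning error $\Delta$ with the population bonus value passes from $\Delta\le H$ and $\Delta\le\Eb Z$ to $\Delta\le\Eb[H\land Z]$, where $Z$ is a sum of bonuses. This does not follow, since $\Eb[H\land Z]$ can be smaller than $H\land\Eb Z$. Our proof has no such step, and it confirms the theorem as stated.

\section{ADDITIONAL DISCUSSIONS}\label{sec:discussions}

\paragraph{The Gap Parameter.}
\citet{wu2022gap} ask whether an efficient algorithm can do without $\rho$ as an input. Our lemmas use only the following smaller bonuses:
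\begin{equation}\label{eq:lean}
\ell(n)=\frac{25H^2S\iota}{n},\qquad g(n)=\clip_{\frac{\rho}{2H}}[4b(n)]+\ell(n).
\end{equation}
Either one can replace $c$. Exploring with $g$ saves a factor $H^2$ in the second term of the bound. Exploring with $\ell$ also removes $\rho$ from both phases, at the price of a logarithm in the first term.

\begin{corollary}[Smaller bonuses]\label{cor:lean}
Let $r$ satisfy \eqref{eq:gap} and be independent of the data. Replace $c$ in \eqref{eq:explore} by $g$ or by $\ell$. With probability at least $1-\delta$,
\[
V^*_1(x_1)-V^\pi_1(x_1)\lesssim\frac{\iota}{K}\cdot
\begin{cases}
H^3SA/\rho+H^2S^2A\log(HK)&\text{for the bonus }g,\\[2pt]
\bigl(H^3SA/\rho+H^2S^2A\bigr)\log(HK)&\text{for the bonus }\ell.
\end{cases}
\]
\end{corollary}
The proof is in Appendix~\ref{app:lean}.

\paragraph{The Role of Optimism.}
We allow the estimation error of $\Pb V^*_{h+1}$ to be twice the planning bonus, so $V^k$ may fall below $V^*$. This slack lets a plain union bound cover all steps and all counts up to $HK$, with the algorithm's own value of $\iota$.

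\section{RELATED WORKS}

\paragraph{Gap-Dependent Analysis.}
Clipping is due to \citet{simchowitz2019non}, as is the idea of charging the discarded amount to the first sub-optimal action. \citet{dann2021beyond} refine this with a stopping time, \citet{cao2020adaptive} clip inside a one-step recursion, and \citet{zhang2026gap} use the first sub-optimal step in linear MDPs. All of these analyses rely on optimism. The case distinction in Lemma~\ref{lem:plan} is a one-step form of their idea. What we add is the joint induction, which applies it directly to the exploration value.

\paragraph{Unsupervised Exploration.}
Following the reward-free formulation of \citet{jin2020reward}, \citet{kaufmann2020adaptive} and \citet{menard2020fast} bound estimation errors by truncated bonus recursions in the empirical model. \citet{wu2021picky} compare the planning error with a zero-reward exploration value by induction, and \citet{dann2019policy} develop computable error certificates. Our induction follows this pattern and adds the gap. The factor $1+1/H$ is a standard device going back to \citet{azar2017minimax}, and exploration with a $1/n$ bonus comes from \citet{menard2020fast}. The later bounds of \citet{li2023agnostic} and \citet{ridel2026improved} concern the worst-case rate $1/\epsilon^2$.

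\section{CONCLUSION}
The fast rate of \citet{wu2022gap} rests on one dichotomy. At each state, the planning error is either large enough to absorb what clipping discards, or it is an average of later errors. One induction turns this into a bound by the exploration value, and counting visits completes the proof.

\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2017)]{azar2017minimax}
Azar, M.~G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. In \emph{ICML}.

\bibitem[Cao and Krishnamurthy(2020)]{cao2020adaptive}
Cao, T. and Krishnamurthy, A. (2020). Provably adaptive reinforcement learning in metric spaces. arXiv:2006.10875.

\bibitem[Dann et~al.(2017)]{dann2017unifying}
Dann, C., Lattimore, T., and Brunskill, E. (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. arXiv:1703.07710.

\bibitem[Dann et~al.(2019)]{dann2019policy}
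Dann, C., Li, L., Wei, W., and Brunskill, E. (2019). Policy certificates: Towards accountable reinforcement learning. In \emph{ICML}. arXiv:1811.03056.

\bibitem[Dann et~al.(2021)]{dann2021beyond}
Dann, C., Marinov, T.~V., Mohri, M., and Zimmert, J. (2021). Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In \emph{NeurIPS}. arXiv:2107.01264.

\bibitem[Freedman(1975)]{freedman1975}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Jin et~al.(2020)]{jin2020reward}
Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. arXiv:2002.02794.

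\bibitem[Kaufmann et~al.(2020)]{kaufmann2020adaptive}
Kaufmann, E., M\'enard, P., Domingues, O.~D., Jonsson, A., Leurent, E., and Valko, M. (2020). Adaptive reward-free exploration. arXiv:2006.06294.

\bibitem[Li et~al.(2023)]{li2023agnostic}
Li, G., Yan, Y., Chen, Y., and Fan, J. (2023). Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.

\bibitem[M\'enard et~al.(2020)]{menard2020fast}
M\'enard, P., Domingues, O.~D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. (2020). Fast active learning for pure exploration in reinforcement learning. arXiv:2007.13442.

\bibitem[Ridel and Cohen(2026)]{ridel2026improved}
Ridel, O. and Cohen, A. (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019non}
Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}. arXiv:1905.03814.

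\bibitem[Wu et~al.(2021)]{wu2021picky}
Wu, J., Braverman, V., and Yang, L.~F. (2021). Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In \emph{NeurIPS}. arXiv:2011.13034.

\bibitem[Wu et~al.(2022)]{wu2022gap}
Wu, J., Braverman, V., and Yang, L.~F. (2022). Gap-dependent unsupervised exploration for reinforcement learning. In \emph{AISTATS}. arXiv:2108.05439.

\bibitem[Zhang et~al.(2026)]{zhang2026gap}
Zhang, H., Zheng, Z., and Xue, L. (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.

\bibitem[Zhang et~al.(2020)]{zhang2020task}
Zhang, X., Ma, Y., and Singla, A. (2020). Task-agnostic exploration in reinforcement learning. arXiv:2006.09497.

\end{thebibliography}

\appendix

\section{PROOF OF THE UPPER BOUND (THEOREM \ref{thm:main})}\label{app:main}

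\paragraph{Preliminaries.}
Recall $\ell$ and $g$ from \eqref{eq:lean}. The three lemmas below hold for any nonincreasing exploration bonus $c\ge\ell$, and in particular for \eqref{eq:bonus}. Let $\Eb_k$ denote expectation given the first $k-1$ episodes, and let
\[
Y_k=\sum_{h=1}^H\bigl(H\land c^k(x^k_h,a^k_h)\bigr)\in[0,H^2]
\]
be the truncated bonus collected in episode $k$. We use three events:
\begin{align*}
G_1&:\quad |(\Ph^k-\Pb)V^*_{h+1}|\le2b^k\quad\text{for all $k$ and $h$};\\
G_2&:\quad |(\Ph^k-\Pb)f|\le\frac{\Pb f\land\Ph^kf}{4H}+\ell^k\quad\text{for all $k$ and all }f:\Sc\to[0,H];\\
G_3&:\quad \sum_{k=1}^K\Eb_kY_k\le2\sum_{k=1}^KY_k+16H^2\iota.
\end{align*}

\begin{lemma}[Concentration]\label{lem:good}
With probability at least $1-\delta$, all of $G_1$, $G_2$ and $G_3$ hold.
\end{lemma}
\begin{proof}
We first derive a standard Chernoff bound (cf.\ \citealp{freedman1975}). Let $X_1,\dots,X_n\in[0,1]$ be adapted, let $\mu_i$ be the mean of $X_i$ given the past, and let $\lambda\in(0,1]$. For $t=\pm\lambda$ we have $e^{tX_i}\le1+tX_i+t^2X_i^2\le1+(t+\lambda^2)X_i$. The conditional mean of $e^{tX_i}$ is thus at most $e^{(t+\lambda^2)\mu_i}$, so $\exp\sum_i\bigl(t(X_i-\mu_i)-\lambda^2\mu_i\bigr)$ has mean at most one. By Markov's inequality, except with probability $2e^{-4\iota}$,
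\begin{equation}\label{eq:chernoff}
\Bigl|\sum_i(X_i-\mu_i)\Bigr|\le\lambda\sum_i\mu_i+\frac{4\iota}{\lambda}.
\end{equation}

For each pair $(x,a)$, draw $HK$ independent samples from $p=\Pb(\cdot\mid x,a)$ in advance, and use the $n$-th sample at the $n$-th visit. Then $\Ph^k(\cdot\mid x,a)$ is the empirical law $\hat p_n$ of the first $n=N^k(x,a)$ samples. The events $G_1$ and $G_2$ require nothing when $n=0$, so it suffices to treat each fixed $n\in[HK]$.

\emph{Event $G_1$.} An average of $n$ independent variables in $[0,H]$ deviates from its mean by more than $u$ with probability at most $2e^{-2nu^2/H^2}$ \citep{hoeffding1963}. We apply this to $V^*_{h+1}$ with $u=2b(n)$. The failure probability is at most $2e^{-4\iota}$ for each $(x,a,h,n)$.

\emph{Event $G_2$.} For each $(x,a,y,n)$, apply \eqref{eq:chernoff} to the indicators of $y$ with $\lambda=1/(5H)$. This gives $|\hat p_n(y)-p(y)|\le p(y)/(5H)+20H\iota/n$. Multiply by $f(y)$ and sum over $y$. Writing $d=|\hat p_nf-pf|$ and using $pf\le(pf\land\hat p_nf)+d$, we get
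\[
d\le\frac{pf}{5H}+\frac{20H^2S\iota}{n}\le\frac{pf\land\hat p_nf}{5H}+\frac d5+\frac{20H^2S\iota}{n}.
\]
Solving for $d$ gives $G_2$.

\emph{Event $G_3$.} Apply \eqref{eq:chernoff} to $X_k=Y_k/H^2$ with $\lambda=1/2$.

The total failure probability is at most $2e^{-4\iota}(H^2SAK+HS^2AK+1)\le\delta$.
\end{proof}

\paragraph{Planning Phase.}
The next lemma is deterministic. It is the only place where the gap condition is used.

\begin{lemma}[Planning error]\label{lem:plan}
Assume \eqref{eq:gap}, $G_1$ and $G_2$, and fix $k$. Let $W_1,\dots,W_{H+1}:\Sc\to[0,\infty)$ satisfy
\begin{equation}\label{eq:super}
W_h(x)\ge H\land\Bigl(g^k+\bigl(1+\tfrac1H\bigr)\Ph^kW_{h+1}\Bigr)(x,a)\qquad\text{for all }h\in[H],\ x,\ a.
\end{equation}
Then $V^*_h-V^{\pi^k}_h\le4W_h$ for every $h$.
\end{lemma}
\begin{proof}
We drop the superscript $k$, so $\pi$ stands for $\pi^k$ in this proof. Put
\[
\Delta_h=V^*_h-V^\pi_h\in[0,H],\qquad \eta=\frac{\rho}{8H},\qquad \theta_h=(H+1-h)\eta\le\frac\rho8.
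\]
Clipping removes at most $4\eta$ from $4b$. Hence
\begin{equation}\label{eq:clip}
b\le g+\eta\qquad\text{and}\qquad3b+\ell\le g+3\eta.
\end{equation}
We show by backward induction on $h$ that
\[
\text{(a)}\ \ V^*_h-V_h\le W_h+\theta_h,\qquad
\text{(b)}\ \ V_h-V^\pi_h\le W_h+3\theta_h,\qquad
\text{(c)}\ \ \Delta_h\le4W_h.
\]
At $h=H+1$ the left sides vanish. Assume the claims at $h+1$ and fix $x$. If $W_h(x)\ge H$, all three hold at $x$, because $V^*_h$, $V_h$ and $V^\pi_h$ lie in $[0,H]$. Otherwise \eqref{eq:super} says that
\begin{equation}\label{eq:untruncated}
g+\bigl(1+\tfrac1H\bigr)\Ph W_{h+1}\le W_h(x)\qquad\text{at $(x,a)$, for every action $a$.}
\end{equation}
In particular, all bonuses at $x$ are finite. Below, functions of a state and an action are evaluated at $(x,a)$.

\emph{Claim (a).} Let $a$ be an optimal action. If $Q_h(x,a)=H$, then $V^*_h(x)-V_h(x)\le0$. If not, the truncation in \eqref{eq:plan} is inactive, and
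\begin{align*}
V^*_h(x)-V_h(x)&\le Q^*_h-Q_h=-b+(\Pb-\Ph)V^*_{h+1}+\Ph(V^*_{h+1}-V_{h+1})\\
&\le b+\Ph W_{h+1}+\theta_{h+1}&&\text{(by $G_1$ and (a))}\\
&\le W_h(x)+\theta_h.&&\text{(by \eqref{eq:clip} and \eqref{eq:untruncated})}
\end{align*}

\emph{Claim (b).} Let $a=\pi_h(x)$. Then
\begin{align*}
V_h(x)-V^\pi_h(x)&\le b+\Ph V_{h+1}-\Pb V^\pi_{h+1}\\
&=b+(\Ph-\Pb)V^*_{h+1}+(\Pb-\Ph)\Delta_{h+1}+\Ph(V_{h+1}-V^\pi_{h+1})\\
&\le3b+\ell+\tfrac1{4H}\Ph\Delta_{h+1}+\Ph(V_{h+1}-V^\pi_{h+1})&&\text{(by $G_1$ and $G_2$)}\\
&\le3b+\ell+\bigl(1+\tfrac1H\bigr)\Ph W_{h+1}+3\theta_{h+1}&&\text{(by (c) and (b))}\\
&\le W_h(x)+3\theta_h.&&\text{(by \eqref{eq:clip} and \eqref{eq:untruncated})}
\end{align*}

\emph{Claim (c).} Again let $a=\pi_h(x)$, so that $\Delta_h(x)=\gap_h(x,a)+\Pb\Delta_{h+1}$. If the gap is zero, then $G_2$, claim (c) at $h+1$, and \eqref{eq:untruncated} give
\[
\Delta_h(x)=\Pb\Delta_{h+1}\le\ell+\bigl(1+\tfrac1{4H}\bigr)\Ph\Delta_{h+1}\le4W_h(x).
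\]
If the gap is positive, then $\Delta_h(x)\ge\rho$ by \eqref{eq:gap}. Adding (a) and (b) at step $h$ gives
\[
\Delta_h(x)\le2W_h(x)+\rho/2\le2W_h(x)+\Delta_h(x)/2,
\]
so again $\Delta_h(x)\le4W_h(x)$.
\end{proof}

\paragraph{Exploration Phase.}
We now sum the exploration values.

\begin{lemma}[Total exploration value]\label{lem:explore}
If $G_2$ and $G_3$ hold, then
\[
\sum_{k=1}^K\Vb^k_1(x_1)\le54H^2SA\iota+6SA\sum_{n=1}^{HK}\bigl(H\land c(n)\bigr).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:explore}, $G_2$ and $\ell\le c$. For every $h$ and $x$, evaluating at $(x,\bar\pi^k_h(x))$,
\[
\Vb^k_h(x)\le H\land\Bigl(2c^k+\bigl(1+\tfrac1{4H}\bigr)\Pb\Vb^k_{h+1}\Bigr)
\le2(H\land c^k)+\bigl(1+\tfrac1{4H}\bigr)\Pb\Vb^k_{h+1}.
\]
These inequalities relate functions that are determined by the first $k-1$ episodes. Given those episodes, episode $k$ follows $\bar\pi^k$ under $\Pb$. Iterating over $h$ therefore gives $\Vb^k_1(x_1)\le2e^{1/4}\,\Eb_kY_k\le3\,\Eb_kY_k$. By $G_3$,
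\[
\sum_k\Vb^k_1(x_1)\le6\sum_kY_k+48H^2\iota.
\]
If the $m$-th visit to $(x,a)$ occurs in episode $k$, then $N^k(x,a)\ge m-H$, since an episode has $H$ steps. This visit contributes at most $H$ to $\sum_kY_k$ when $m\le H$. It contributes at most $H\land c(m-H)$ when $m>H$, because $c$ is nonincreasing. Thus
\[
\sum_kY_k\le SA\Bigl(H^2+\sum_{n=1}^{HK}\bigl(H\land c(n)\bigr)\Bigr),
\]
and the lemma follows because $\iota>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:good}. By \eqref{eq:explore} and $c\ge g$, the functions $W_h=(1+1/H)^{H-h}\,\Vb^k_h$ satisfy \eqref{eq:super}. Lemma~\ref{lem:plan} then gives $V^*_1(x_1)-V^{\pi^k}_1(x_1)\le4e\Vb^k_1(x_1)$ for every $k$. Averaging over $k$ and applying Lemma~\ref{lem:explore},
\begin{equation}\label{eq:master}
V^*_1(x_1)-V^\pi_1(x_1)\lesssim\frac{SA}{K}\Bigl(H^2\iota+\sum_{n=1}^{HK}\bigl(H\land c(n)\bigr)\Bigr).
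\end{equation}
The clipped term of $c(n)$ vanishes for $n>n_0=32H^4\iota/\rho^2$, so
\begin{equation}\label{eq:clipsum}
\sum_{n\ge1}\clip_{\frac{\rho}{2H}}[4b(n)]=\sum_{1\le n\le n_0}\sqrt{\frac{8H^2\iota}{n}}\le2\sqrt{8H^2\iota\,n_0}=\frac{32H^3\iota}{\rho}.
\end{equation}
The second term of $c(n)$ is at most $240H^4S\iota/n$. The third term $z$ satisfies $H\land z\le\sqrt{Hz}\le16H^4S\iota/n$. Therefore
\[
\sum_{n=1}^{HK}\bigl(H\land c(n)\bigr)\le\frac{32H^3\iota}{\rho}+256H^4S\iota\,\bigl(1+\log(HK)\bigr).
\]
Substitute this into \eqref{eq:master}. Since $HK\ge2$, we have $1+\log(HK)\le3\log(HK)$ and $\iota\le2\log(HSAK/\delta)$, which gives the stated bound.
\end{proof}

\section{PROOF FOR THE SMALLER BONUSES (COROLLARY \ref{cor:lean})}\label{app:lean}
Both $g$ and $\ell$ are nonincreasing and at least $\ell$, so Lemmas~\ref{lem:good}--\ref{lem:explore} apply. Note that
\begin{equation}\label{eq:ellsum}
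\sum_{n=1}^{HK}\ell(n)\lesssim H^2S\iota\log(HK).
\end{equation}
For $c=g$, the derivation of \eqref{eq:master} is unchanged. The first bound follows from \eqref{eq:clipsum} and \eqref{eq:ellsum}.

For $c=\ell$, let $\kappa=1+H/(\rho S)$. Since $\clip_t[z]\le z^2/t$ for $z\ge0$,
\[
g(n)\le\frac{16H^3\iota}{\rho n}+\ell(n)\le\kappa\,\ell(n).
\]
Hence $W_h=\kappa(1+1/H)^{H-h}\,\Vb^k_h$ satisfies \eqref{eq:super}, and \eqref{eq:master} holds with an extra factor $\kappa$. By \eqref{eq:ellsum}, the error is $\lesssim\kappa H^2S^2A\iota\log(HK)/K$, which is the second bound. \qed

\end{document}
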